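# Convergence of the iterative reweighted algorithm for non-convex Poissonian image restoration with large penalties and arbitrary inner stopping rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex total variation models for Poisson data are often solved by an iterative reweighted algorithm, with the proximal linearized alternating direction method of multipliers as inner solver. For exactly solved subproblems, Jeong, Jung and Yun proved that accumulation points with nonzero first and second differences are stationary. We analyze the nested method with no accuracy requirement on the inner solver. We assume that the multipliers start at zero, that the inner loops are warm-started, and that the usual step size condition holds. If the penalty and proximal parameters are scaled above a threshold, then the whole sequence converges to a stationary point of the box-constrained non-Lipschitz model, however many inner steps are taken between reweightings. The threshold is independent of these numbers, which may equal one, vary without bound, or be infinite. Singular blurs, zero counts and vanishing differences are allowed. We also prove finite identification of the vanishing differences, and a linear rate under a second order condition. A two-pixel example shows that the threshold cannot be dropped.

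## 1. Introduction

In photon-limited imaging, the observation $b\ge 0$ is modeled as a Poisson vector with mean $Au$, where $u\in\mathbb R^n$ is the image and $A$ is a blur operator. Up to a constant, the negative log-likelihood is
$$f(u)=\langle \mathbf 1,Au\rangle-\langle b,\log(Au)\rangle .$$
Following Oh et al. [13], Jeong, Jung and Yun [8] regularized $f$ by concave powers of first and second differences. Their model has the form
$$\min_{u\in U}\ \Phi(u):=f(u)+\sum_{i=1}^m c_i\|D_iu\|^{\alpha_i},\tag{1}$$
where $U=[\upsilon,\bar\upsilon]^n$, $0<\upsilon<\bar\upsilon$, $c_i>0$ and $0<\alpha_i<1$. The choice $D_1=\nabla$, $D_2=\nabla^2$ gives the model as written in [8]. Taking one block per pixel and per order gives its isotropic pixelwise version.

The method of [8] is an iterative reweighted algorithm (IRA) [3] with a geometrically vanishing smoothing parameter. Its convex subproblems are treated by the proximal linearized alternating direction method of multipliers (PLADM). Theorem 2.1 of [8] states that an accumulation point $u^*$ is stationary if $\nabla u^*\ne0$ and $\nabla^2u^*\neq0$. The theorem assumes exact subproblem solutions, which PLADM generally reaches only in the limit.

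Stronger conclusions are known for related methods. Reweighting for Lipschitz penalties is analyzed in [12], and for separable $\ell_p$ penalties in [10, 15]. For non-Lipschitz functions of image gradients, whole-sequence convergence is known for support shrinking algorithms, with box constraints [16] and with Poisson noise [18]. These algorithms add constraints to the subproblems and solve them exactly or with controlled error. Merino, Riera and Villacís [11] stop a warm-started primal-dual solver by a duality gap test, and prove that limit points are critical for a smoothed model.

Less is known without an accuracy test. Chen and Loris [4] allow a fixed number of warm-started inner steps for convex problems. Sun et al. [14] reweight after every ADMM step and prove convergence for large penalties. They require a concave function with Lipschitz derivative and a range condition. They point out that this condition fails for the two-dimensional gradient, and leave its removal open [14, Remark 2]. Zhang and Luo [17] treat smooth objectives with box and linear constraints by adding an averaged proximal center. Fixed-parameter ADMM under regularity and initialization conditions is studied in [19].

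We prove that warm-started IRA with PLADM converges to a stationary point of (1) under **every** inner stopping rule, once the penalties exceed a single threshold. We need no range condition, strong convexity, boundedness assumption on the multipliers, or nondegeneracy of the limit. To our knowledge, no earlier result gives such a threshold uniformly in the numbers of inner steps. The main obstacle to uniformity is that a long inner loop may reach the nonsmooth set and return before the weights are updated. Lemma 3.7 shows that any such loop lowers the objective by a fixed amount.

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm. We write $\mathcal P_U$, $N_U$ and $\iota_U$ for the projection, normal cone and indicator function of $U$. An index set used as a subscript on a vector or matrix selects the corresponding blocks.

## 2. Iterative reweighted algorithm

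This section states the algorithm and the main theorem. We make two assumptions.

**(A1)** $\bigcap_{i=1}^m\ker D_i=\operatorname{span}\{\mathbf 1\}$.

**(A2)** $f(u)=h(Au)$, where $h$ is proper, closed and convex, and is real analytic on a neighborhood of $AU$. Moreover, $f$ is not constant on any nondegenerate segment of $U$ parallel to $\mathbf 1$.

Assumption (A1) holds for the difference operators above. Assumption (A2) holds for the Poisson term whenever $b\ge0$ and $Au>0$ on $U$, for instance when $A\geq 0$ has no zero row. Indeed, then $A\mathbf 1>0$, so along $\mathbf 1$ the function $f$ is strictly convex if $b\neq0$ and strictly increasing if $b=0$.

Given weights $\omega_i>0$, the subproblem of IRA is
$$\min_{u\in U}\ f(u)+\sum_i\omega_i\|D_iu\|.\tag{2}$$
One PLADM step for (2), as in [8, (22)], maps $(u,\lambda,\xi)$ to $(u^+,\lambda^+,\xi^+)$ by
$$\begin{aligned}
v_i&=\arg\min_v\ \omega_i\|v\|+\tfrac{\beta_i}2\|v-D_iu-\lambda_i/\beta_i\|^2,\\
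z&=\arg\min_z\ h(z)+\tfrac\rho2\|z-Au-\xi/\rho\|^2,\\
u^+&=\mathcal P_U\Big(u-\tfrac1\delta\Big[\sum_iD_i^T(\lambda_i+\beta_i(D_iu-v_i))+A^T(\xi+\rho(Au-z))\Big]\Big),\\
\lambda_i^+&=\lambda_i+\beta_i(D_iu^+-v_i),\qquad \xi^+=\xi+\rho(Au^+-z).
\end{aligned}\tag{3}$$
We fix $\theta_0,\dots,\theta_m>0$ and require
$$\rho=\delta\theta_0^2,\qquad\beta_i=\delta\theta_i^2,\qquad\Big\|\theta_0^2A^TA+\sum_{i=1}^m\theta_i^2D_i^TD_i\Big\|<1.\tag{4}$$
The inequality is the usual step size condition for convex problems.

**Algorithm 1 (IRA with arbitrary inner stopping).** Choose $u^0\in U$, $\eta^0>0$ and $\nu\in(0,1)$, and set $\lambda^0=0$, $\xi^0=0$. For $k=0,1,\dots$:

1. Set $\omega_i^k=c_i\alpha_i(\|D_iu^k\|+\eta^k)^{\alpha_i-1}$.
2. Choose any $N_k\in\{1,2,\dots\}\cup\{\infty\}$. Apply $N_k$ steps (3) with weights $\omega^k$ to $(u^k,\lambda^k,\xi^k)$, obtaining $(u^{k+1},\lambda^{k+1},\xi^{k+1})$.
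3. Set $\eta^{k+1}=\nu\eta^k$.

For $N_k=\infty$ we take the limit of the inner iterates. It exists and solves (2); see Section 3.

For $I\subset\{1,\dots,m\}$, put $\Phi_I(u)=f(u)+\sum_{i\notin I}c_i\|D_iu\|^{\alpha_i}$. We call $\hat u\in U$ *stationary* if, with $I=\{i:D_i\hat u=0\}$,
$$0\in\nabla\Phi_I(\hat u)+\operatorname{range}D_I^T+N_U(\hat u).\tag{5}$$
For $I=\emptyset$ this is the definition in [8]. In general, (5) implies that $0$ is a Fréchet subgradient of $\Phi+\iota_U$ at $\hat u$. To see this, let $u\in U$ be near $\hat u$ and let $\bar u$ be its projection onto $U\cap\ker D_I$. Hoffman's bound [6] gives $\|u-\bar u\|=O(\|D_Iu\|)$. Since $\alpha_i<1$, we get $\Phi(u)\ge\Phi_I(\bar u)\ge\Phi(\hat u)-o(\|u-\hat u\|)$.

**Theorem 2.1.** *Assume (A1), (A2) and (4). There is $\delta_0$, depending only on the data of (1) and on $\theta_0,\dots,\theta_m$, such that the following hold for every $\delta\ge\delta_0$ and all choices of $u^0,\eta^0,\nu$ and $\{N_k\}$ in Algorithm 1.*

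*(a) The sequence $\{u^k\}$ converges to a stationary point $u^*$ of (1).*

*(b) Let $I=\{i:D_iu^*=0\}$. For all large $k$, every inner step of iteration $k$ satisfies $\{i:v_i=0\}=I$.*

*(c) If $\sup_kN_k<\infty$, the sequence of all inner iterates $(u,\lambda,\xi)$ has finite length.*

*(d) If the Hessian of $\Phi_I$ at $u^*$ is positive definite on $\ker D_I$, then $u^k\to u^*$ R-linearly.*

The proof occupies Sections 3 and 4.

*Remark 2.2.* The choice $N_k\equiv1$ gives a single-loop method. The relative-change test [8, (23)] is also covered, with any tolerance. We do not estimate $\delta_0$, which may be large, and we make no claim for the heuristic parameter values used in [8].

## 3. Proximal linearized alternating direction method of multipliers

We first normalize (3). Put $\varepsilon=1/\delta$, $K_0=\theta_0A$ and $K_i=\theta_iD_i$, and stack these blocks into $K$. By (4), $\gamma:=1-\|K\|>0$. Set
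$$p_0=\theta_0z,\quad p_i=\theta_iv_i,\quad y_0=\varepsilon\xi/\theta_0,\quad y_i=\varepsilon\lambda_i/\theta_i,\quad x=(u,y),$$
$$t_i(u)=\|K_iu\|,\qquad\varphi_i(t)=c_i(t/\theta_i)^{\alpha_i},\qquad G_w(p)=h(p_0/\theta_0)+\sum_{i=1}^m w_i\|p_i\|.$$
The weights become $w_i^k=\omega_i^k/\theta_i=\varphi_i'(t_i(u^k)+\theta_i\eta^k)$. Step (3) becomes $x^+=T_wx$, where $p=\operatorname{prox}_{\varepsilon G_w}(y+Ku)$ and
$$s=y+Ku-p,\qquad u^+=\mathcal P_U(u-K^Ts),\qquad y^+=y+Ku^+-p.\tag{6}$$
Thus $s\in\varepsilon\partial G_w(p)$. We always have $u\in U$. Write $dx=(du,dy)=x^+-x$ and $r=\|dx\|$. Then
$$dy=Ku^+-p,\quad y^+=s+K\,du,\quad\|du\|\le\|s\|,\quad\zeta:=-du-K^Ts\in N_U(u^+).\tag{7}$$

Unless stated otherwise, the constants $C$, those in $O(\cdot)$, and the meaning of "small $\varepsilon$" depend only on the data of (1) and the $\theta_i$.

The first lemma is a form of the standard contraction estimate for ADMM; compare [5].

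**Lemma 3.1.** *Any two steps of the form (6), with arbitrary $p$ and $p'$, satisfy*
$$\|x^+-x'^+\|^2\le\|x-x'\|^2-\gamma\|dx-dx'\|^2-2\langle s-s',p-p'\rangle.\tag{8}$$

*Proof.* Let brackets denote differences between the two steps. By (7),
$$\langle[s],[p]\rangle+\langle[\zeta],[u^+]\rangle=-\langle[x^+],[dx]\rangle+\langle K[du],[dy]\rangle .$$
Now use $\langle[\zeta],[u^+]\rangle\ge0$, the bound $2\langle K[du],[dy]\rangle\le\|K\|\|[dx]\|^2$, and the identity $\|[x^+]\|^2-\|[x]\|^2=2\langle[x^+],[dx]\rangle-\|[dx]\|^2$. ∎

Suppose that $p$ is given by the proximal map of a fixed proper closed convex function. Then $\langle s-s',p-p'\rangle\geq0$, so the map $x\mapsto x^+$ is nonexpansive and $r$ is nonincreasing along orbits. If a fixed point exists, (8) gives $r\to0$, and Fejér monotonicity shows that every orbit converges to a fixed point.

The fixed points of $T_w$ are the pairs with $y\in\varepsilon\partial G_w(Ku)$ and $-K^Ty\in N_U(u)$, that is, the primal-dual solutions of (2). They exist because $U$ is compact and $G_w$ is continuous near $KU$.

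### 3.1. Vanishing differences

Let $u^\circ$ be the center of $U$ and let $\mu=(\bar\upsilon-\upsilon)/2$. The ball of radius $\mu$ about $u^\circ$ lies in $U$, and $K_iu^\circ=0$ for $i\ge1$. Choose $\mu_0\in(0,\mu/3]$ such that $h(\cdot/\theta_0)$ is analytic near the closed $\mu_0$-neighborhood of $K_0U$. Let $L_0>0$ bound its gradient there. Then
$$\|s_i\|\le\varepsilon w_i\quad(i\ge1),\qquad\|s_0\|\le\varepsilon L_0\quad\text{if }\|y_0\|\le\mu_0.\tag{9}$$
The second bound follows from monotonicity of the subdifferential at the points $p_0$ and $p_0+s_0=y_0+K_0u$.

For $I\subset\{1,\dots,m\}$, let $J$ be its complement, $J_0=J\cup\{0\}$, and $P=P_I=U\cap\ker K_I$. Hoffman's bound [6] states that, for every face $F$ of $U$ meeting $\ker K_I$, including $F=U$,
$$\operatorname{dist}(u,F\cap\ker K_I)\le C\|K_Iu\|\qquad(u\in F).$$
Let $q(x)$ be the orthogonal projection of $y_I$ onto $\ker K_I^T$. Define $d=d_I\geq0$ and $e\geq 0$ by
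$$d(x)^2=\operatorname{dist}(u,P)^2+\|y\|^2=\|q(x)\|^2+e(x)^2 .$$

**Lemma 3.2.** *There are constants $M,M'$ with the following property. For $L>0$, put*
$$\Lambda(x)=\|q(x)\|^2+\max\{e(x)^2,(M\varepsilon L)^2\}.$$
*If a step of $T_w$ satisfies $\|s_{J_0}\|\le\varepsilon L$, $w_i\ge M'L$ for $i\in I$, and $\Lambda(x)\le\mu^2/8$, then*
$$\Lambda(x^+)\le\Lambda(x)-\varepsilon L\|p_I\|.$$

*Proof.* Put $\tau=\varepsilon L$, so that $\langle s_I,p_I\rangle\ge M'\tau\|p_I\|$. The constants $C,C_1$ below do not depend on $L,M,M'$.

Let $\bar u=\mathcal P_P(u)$. By (7), $\|K_Iu\|\le\|p_I\|+2r$, and hence $\|p-K\bar u\|\le C(r+\|p_I\|)$. Apply (8) with the stationary step $x'=(\bar u,0)$, $p'=K\bar u$, $s'=0$. For large $M'$, Young's inequality gives
$$d(x^+)^2\le d(x)^2-\tfrac\gamma2r^2-M'\tau\|p_I\|+C_1\tau^2.\tag{10}$$
Take $M^2\ge C_1$. Then $d(x^+)^2\le2\Lambda(x)\le\mu^2/4$.

Next, $K_I^Ts_I=-\zeta+O(r+\tau)$. Since $K_I$ annihilates both $u^\circ$ and $\mathcal P_P(u^+)$,
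$$\mu\|\zeta\|\le\langle\zeta,u^+-u^\circ\rangle=-\langle K_I^Ts_I,u^+-\mathcal P_P(u^+)\rangle+O(r+\tau)\le\tfrac\mu2\|\zeta\|+O(r+\tau).$$
Therefore $\zeta$, $K_I^Ts_I$ and $K_I^Ty_I^+$ are $O(r+\tau)$. The same holds for $y_I^+-q(x^+)$, which lies in the range of $K_I$. Also $\|y^+_{J_0}\|\le\tau+r$ and $\|K_Iu^+\|\le\|p_I\|+r$. Thus
$$e(x^+)\le C(r+\|p_I\|+\tau).\tag{11}$$

Finally, write $q=q(x)$ and $q^+=q(x^+)$. We have $\langle q^+,q^+-q\rangle=-\langle q^+,p_I\rangle$ and $\|s_I-q^+\|\le e(x^+)+r$. Hence
$$\|q^+\|^2-\|q\|^2\le-2\big(M'\tau-e(x^+)-r\big)\|p_I\|.\tag{12}$$

By (11), we can fix $M$ so large that $e(x^+)\ge M\tau$ implies $\frac\gamma2r^2+\tau\|p_I\|\ge C_1\tau^2$. Then take $M'\ge2+M+2M/\sqrt\gamma$, large enough for (10). There are three cases.

- If $e(x^+)\ge M\tau$, then $\Lambda(x^+)=d(x^+)^2\le d(x)^2-\tau\|p_I\|$ by (10).
- If $e(x^+)<M\tau$ and $r\ge2M\tau/\sqrt\gamma$, then $\Lambda(x^+)\le d(x^+)^2+M^2\tau^2\le d(x)^2-\tau\|p_I\|$ by (10).
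- Otherwise, (12) gives $\Lambda(x^+)\le\|q\|^2+M^2\tau^2-\tau\|p_I\|$.

Each right-hand side is at most $\Lambda(x)-\tau\|p_I\|$. ∎

We now fix a hierarchy of thresholds. By Hoffman's bound, there is $C_2\ge1$ with $d_{I\cup\{i\}}(x)\le C_2(d_I(x)+t_i(u))$ for all $I$ and $i$. Put $a_m=1$. For $j=m,m-1,\dots,0$, set $L_j=L_0+\sum_i\varphi_i'(a_j)$ and choose $\sigma_j$ with
$$0<\sigma_j\le\min\{a_j,\mu_0\},\qquad\min_i\varphi_i'(2\sigma_j)\ge M'L_j .$$
This is possible because $\varphi_i'(0+)=\infty$. If $j\geq 1$, continue with $a_{j-1}=\sigma_j/(4C_2)$. Let $\Lambda_I$ denote $\Lambda$ for the set $I$ and $L=L_{|I|}$.

**Lemma 3.3.** *For small $\varepsilon$, every run of Algorithm 1 has a set $I$ such that, for all large $k$, we have $t_i(u^k)\ge a_{|I|}$ for $i\notin I$, and $\Lambda_I\le\sigma_{|I|}^2$ at all inner iterates of iteration $k$. If $\pi_k$ denotes the sum of $\|p_I\|$ over the steps of iteration $k$, then a tail of $\{\pi_k\}$ is summable.*

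*Proof.* Let $k_0$ be the first index with $\max_{i\geq1}\theta_i\eta^k\le\sigma_0$. For $k<k_0$, the weights are bounded by a constant independent of the run. Since $y^0=0$ and $\|y^+\|\le2\|s\|$, induction with (9) gives $\|y^{k_0}\|\le C\varepsilon$. Thus $\Lambda_\emptyset(x^{k_0})\le\sigma_0^2$ for small $\varepsilon$.

Suppose that $k\ge k_0$ and $\Lambda_I(x^k)\le\sigma_j^2$, where $j=|I|$. If $t_i(u^k)<a_j$ for some $i\notin I$, then
$$d_{I\cup\{i\}}(x^k)\le2C_2a_j=\sigma_{j+1}/2 .$$
Hence $\Lambda_{I\cup\{i\}}(x^k)\le\sigma_{j+1}^2$ for small $\varepsilon$. Enlarge $I$ in this way, updating $j$, until $t_i(u^k)\ge a_j$ for all $i\notin I$.

Now $w_i^k\ge\varphi_i'(2\sigma_j)\ge M'L_j$ on $I$, and $w_i^k\le\varphi_i'(a_j)$ on $J$. By (9) and induction, Lemma 3.2 applies to every step of iteration $k$. Therefore
$$\Lambda_I(x^{k+1})\le\Lambda_I(x^k)-\varepsilon L_j\pi_k,$$
also when $N_k=\infty$. We may thus repeat the argument at $k+1$. The set $I$ grows at most $m$ times, and afterwards the last inequality telescopes. ∎

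### 3.2. The reduced iteration

Fix $I$, and write $a=a_{|I|}$, $\sigma=\sigma_{|I|}$, $L=L_{|I|}$ and $t=(t_i)_{i\in J}$. There are finitely many sets $I$, so all constants can be chosen independently of $I$. Put
$$\bar t=1+\max_{i,\,u\in U}t_i(u),\qquad\mathcal W=\prod_{i\in J}[\varphi_i'(\bar t),\varphi_i'(a)].$$
For $w\in\mathcal W$, let
$$g_w(u)=f(u)+\sum_{i\in J}w_it_i(u),\qquad g_w^*=\min_Pg_w .$$
Let $S_w$ be the step (6) with $p_I=0$ and with $p_{J_0}$ computed as before. It corresponds to replacing the terms $i\in I$ of $G_w$ by the indicator of $\{0\}$, so the consequences of Lemma 3.1 apply. Put $r_w(x)=\|S_wx-x\|$. In these symbols, $w^k$ stands for $w^k_J$. For a run with final set $I$, it belongs to $\mathcal W$ for large $k$.

**Lemma 3.4.** *There is a constant $R$ such that, for small $\varepsilon$, each $S_w$ with $w\in\mathcal W$ maps*
$$X=\{x:\ u\in U,\ q(x)=0,\ d(x)\le R\varepsilon\}$$
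*into itself and has a fixed point in $X$. Consider a run with final set $I$, and obtain $\tilde x^k$ from $x^k$ by subtracting $q(x^k)$ from $y_I^k$. Then, for large $k$,*
$$\tilde x^k\in X,\qquad\|\tilde x^{k+1}-S_{w^k}^{N_k}\tilde x^k\|\le3\pi_k.\tag{13}$$

*Proof.* A step of $S_w$ preserves $q$, and it is a step of $T_w$ with sufficiently large weights on $I$. Hence Lemma 3.2, (10) and (11) apply whenever $\Lambda_I(x)\le\sigma^2$. For fixed $R\ge ML$ and small $\varepsilon$, it follows that $X$ is invariant. As $X$ is nonempty, compact and convex, Brouwer's theorem gives a fixed point.

With $p_I=0$, (10) and (11) give $e(x^+)^2\le\kappa_0e(x)^2+C\varepsilon^2$, where $\kappa_0<1$ and $C$ are independent of $R$. Consequently,
$$e(S_{w^k}^{N_k}x^k)^2\le\kappa_0e(x^k)^2+C\varepsilon^2 .$$
By (6), $\|T_wx-S_wx\|\le3\|p_I\|$. Nonexpansiveness of $S_w$ then yields $\|x^{k+1}-S^{N_k}_{w^k}x^k\|\le3\pi_k$. Since $e$ is 1-Lipschitz and $\pi_k\to0$, we obtain $\limsup_k e(x^k)\le C\varepsilon$. Choose $R$ larger than this constant. Finally, the removal of $q$ is an orthogonal projection commuting with $S_w$, which gives (13). ∎

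For a step of $S_w$ from $x\in X$, (6), (7) and (9) give
$$\|s\|+r\le C\varepsilon,\qquad dy_I=K_Iu^+,\qquad\|K_Iu\|\le2r,\qquad\operatorname{dist}(u,P)\le Cr.\tag{14}$$
For $\bar u\in P$, convexity gives $\varepsilon G_w(p)-\varepsilon g_w(\bar u)\le\langle s,p-K\bar u\rangle$. By (7), it follows that
$$\varepsilon G_w(p)+\langle s,dy\rangle-\varepsilon g_w(\bar u)\le\langle du,\bar u-u^+\rangle\le\tfrac12\big(\|u-\bar u\|^2-\|u^+-\bar u\|^2\big).\tag{15}$$
The left-hand side equals $\varepsilon(g_w(u^+)-g_w(\bar u))+O(\varepsilon r)$. In particular,
$$g_w(u)-g_w^*\le Cr_w(x)/\varepsilon\qquad(x\in X).\tag{16}$$

The next lemma adds a squared step length to the augmented Lagrangian, a device used in [7]. For a related use of Hoffman's bound to control multipliers, see [17].

**Lemma 3.5.** *There is a constant $\Gamma>0$ such that, for small $\varepsilon$ and $w\in\mathcal W$, the function*
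$$E_w(x)=\varepsilon g_w(u)+\langle y_I,K_Iu\rangle+\tfrac12\|K_Iu\|^2+\Gamma r_w(x)^2$$
*has the following properties. If $x\in X$, $t_i(u)\ge a/2$ for $i\in J$, and $x^+=S_wx$, then*
$$E_w(x^+)\le E_w(x)-\tfrac14r^2,\tag{17}$$
$$E_w(x^+)-\varepsilon g_w(\bar u)\le\tfrac12\big(\|u-\bar u\|^2-\|u^+-\bar u\|^2\big)+Cr^2\qquad(\bar u\in P).\tag{18}$$

*Proof.* Mark by primes the quantities of the next step $x^+\mapsto x^{++}$, and put $\chi=\|dx'-dx\|$. By (8),
$$r'^2\le r^2-\gamma\chi^2,\qquad\chi\le2r .$$
The points $p,p',Ku^+$ lie within $C\varepsilon$ of $Ku$. On this ball, the $J_0$ part of $G_w$ has a uniformly bounded Hessian. By (7), $\|p'-p\|\le3r$, so $s'_{J_0}-s_{J_0}=O(\varepsilon r)$. Also $s'-s=dy'+O(\chi)$. Therefore
$$dy'_{J_0}=O(\chi+\varepsilon r),\qquad K_I^Tdy_I'=\zeta-\zeta'+O(\chi+\varepsilon r).$$

Let $F$ be the smallest face of $U$ containing $u^+$. On the faces that miss $\ker K_I$, the function $\|K_I\cdot\|$ has a positive lower bound. Since $\|K_Iu^+\|\le r\le C\varepsilon$, the face $F$ meets $\ker K_I$ for small $\varepsilon$. Choose $v\in F\cap\ker K_I$ with $\|v-u^+\|\le Cr$. Then $\langle\zeta,v-u^+\rangle=0$, so
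$$\langle\zeta,u^{++}-v\rangle\le0\le\langle\zeta',u^{++}-v\rangle .$$
Consequently,
$$\|dy_I'\|^2=\langle K_I^Tdy_I',u^{++}-v\rangle\le C(\chi+\varepsilon r)r .$$
Combining the blocks and using $\|dy-dy'\|\le\chi$, we get $\|dy\|^2\le C(\chi+\varepsilon r)r$.

Since $s_I=y_I+K_Iu$, the change in the first three terms of $E_w$ is
$$\langle K^Ts,du\rangle+\tfrac12\|K_Idu\|^2+\|dy_I\|^2+O(\varepsilon r^2).$$
By (7), $\langle K^Ts,du\rangle\le-\|du\|^2$. For small $\varepsilon$, the change is therefore at most
$$-\tfrac12r^2+\tfrac32\|dy\|^2+C\varepsilon r^2\le-\tfrac14r^2+C_3\chi^2 .$$
Taking $\Gamma=C_3/\gamma$ proves (17).

Taylor's formula on $J_0$, together with $s_I=y_I^++O(r)$ and $dy_I=K_Iu^+$, gives $\varepsilon G_w(p)+\langle s,dy\rangle=E_w(x^+)+O(r^2)$. Thus (18) follows from (15). ∎

**Lemma 3.6.** *Let $w\in\mathcal W$. If $u$ and $u'$ minimize $g_w$ over $P$ and $t(u)=t(u')$, then $u=u'$.*

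*Proof.* The function $g_w$ is constant on $[u,u']$, so each of its convex summands is affine there. Hence each $t_i$ with $i\in J$ is constant on this segment, and so is $f$. A Euclidean sphere contains no nondegenerate segment, so $K_iu=K_iu'$ for $i\in J$. The same equality holds for $i\in I$. Now (A1) and (A2) give $u=u'$. ∎

Fix $\bar c>0$ such that $\varphi_i''\le-2\bar c$ on $(0,\bar t\,]$ for all $i$. The following lemma treats loops that may leave the region covered by Lemma 3.5. Its constants do not depend on the length of the loop.

**Lemma 3.7.** *There is a constant $\kappa>0$ such that the following holds for small $\varepsilon$. Let $w\in\mathcal W$ and $x_0\in X$, with $t_i(u_0)\ge a$ for $i\in J$. Let $x_j=S_w^jx_0$ and $1\le N\le\infty$. If $\|u_j-u_0\|\ge a/2$ for some finite $j\le N$, then*
$$g_w(u_0)-g_w(u_N)+\bar c\,\|t(u_N)-t(u_0)\|^2\ge\kappa.\tag{19}$$

*Proof.* Suppose not. Then there is a sequence of such orbits with $\varepsilon\to0$ along which the upper limit of the left-hand side is at most zero. All limits below refer to this sequence. We drop the subscript $w$ and write $r_j=r_w(x_j)$.

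Let $\ell\le N$ be the first index with $\|u_\ell-u_0\|\ge a/2$. By (14), $\ell\to\infty$. Lemma 3.5 applies at $x_0,\dots,x_{\ell-1}$, and $E=\varepsilon g+O(\varepsilon^2)$ on $X$. Since $r_j$ is nonincreasing,
$$\tfrac a8r_\ell\le\tfrac14\sum_{j<\ell}r_j^2\le\varepsilon\big(g(u_0)-g(u_\ell)\big)+C\varepsilon^2\le C\varepsilon.\tag{20}$$

*Step 1: $g(u_N)\le g(u_\ell)+C\sqrt\varepsilon$.* Let
$$\Omega=\{v\in P:\ g(v)\le g(u_\ell)+\sqrt\varepsilon\}.$$
The point $v_0=\mathcal P_P(u_\ell)$ is within $R\varepsilon$ of $u_\ell$, and $g(v_0)\le g(u_\ell)+\sqrt\varepsilon/2$. By (14) and (15), there is $C$ such that
$$g(u_{j+1})\ge g(u_\ell)+\sqrt\varepsilon+C\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(u_{j+1},\Omega)\le\operatorname{dist}(u_j,\Omega).$$
If the premise fails, then $v=\mathcal P_P(u_{j+1})$ satisfies $g(v)\le g(u_\ell)+\sqrt\varepsilon+C'\varepsilon$. By convexity, $v+2C'\sqrt\varepsilon\,(v_0-v)\in\Omega$, so $\operatorname{dist}(u_{j+1},\Omega)\le C\sqrt\varepsilon$. Induction gives this last bound for all $j\ge\ell$. The claim follows because $g$ is Lipschitz on $U$.

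*Step 2: $\|x_N-x_0\|\to0$.* Step 1 and (20) give
$$g(u_0)-g(u_N)\ge\frac{ar_\ell}{8\varepsilon}-C\sqrt\varepsilon .$$
Our supposition therefore forces
$$r_\ell/\varepsilon\to0,\qquad g(u_0)-g(u_N)\to0,\qquad t(u_N)-t(u_0)\to0 .$$
By (16), $g(u_N)-g^*\le Cr_\ell/\varepsilon\to0$. Pass to a subsequence on which $w$, $u_0$ and $u_N$ converge. The limits of $u_0$ and $u_N$ lie in $P$, minimize the limiting function $g_w$ there, and have the same $t$. They coincide by Lemma 3.6. Since $y=O(\varepsilon)$ on $X$, the claim follows.

*Step 3: a contradiction.* Nonexpansiveness gives $\|S^\ell x_N-x_\ell\|\le\|x_N-x_0\|$. In other words, the orbit continued beyond $N$ nearly repeats its first excursion. Hence, eventually,
$$\ell r_\ell\ge\ell r_N\ge\|S^\ell x_N-x_N\|\ge\|x_\ell-x_0\|-2\|x_N-x_0\|\ge a/4 .$$
Let $\hat x\in X$ be a fixed point of $S$. By (14) and (16), $\hat u\in P$ and $g(\hat u)=g^*$. By (14), $E(x_\ell)\ge\varepsilon g^*-C\varepsilon r_\ell$. Thus (17) gives
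$$E(x_j)-\varepsilon g^*\ge\tfrac14(\ell-j)r_\ell^2-C\varepsilon r_\ell\qquad(1\le j\le\ell).$$
Sum over $j$, and use (18) with $\bar u=\hat u$ together with (20):
$$\tfrac18\ell(\ell-1)r_\ell^2-C\varepsilon\ell r_\ell\le\tfrac12\big(\|u_0-\hat u\|^2-\|u_\ell-\hat u\|^2\big)+C\varepsilon .$$
The left-hand side is eventually at least $(\ell r_\ell)^2/32\ge a^2/512$. On the other hand,
$$\|x_\ell-\hat x\|\ge\|x_N-\hat x\|\ge\|x_0-\hat x\|-o(1),$$
and all $y$-components are $O(\varepsilon)$. So the right-hand side is at most $o(1)$, a contradiction. ∎

## 4. Convergence of the outer iteration

As in the analysis of difference-of-convex algorithms [9], we obtain part of the decrease from the concave term.

*Proof of Theorem 2.1.* Let $\varepsilon$ be small, take $I$ from Lemma 3.3, and consider only large $k$. Define
$$H(x)=\varepsilon\Phi_I(u)+\langle y_I,K_Iu\rangle+\tfrac12\|K_Iu\|^2,\qquad\bar r_k=r_{w^k}(\tilde x^k),\qquad V_k=H(\tilde x^k)+\Gamma\bar r_k^2 .$$
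For fixed $k$, let $x_j=S_{w^k}^j\tilde x^k$, and put
$$Q_k=\sum_{j<N_k}r_{w^k}(x_j)^2,\qquad\Delta_k=\|t(u^{k+1})-t(u^k)\|,\qquad \psi_k=\pi_k+\eta^k .$$
The errors $\psi_k$ are summable. Since $t_i(u^k)\ge a$ on $J$, concavity gives
$$\Phi_I(u^{k+1})-\Phi_I(u^k)\le g_{w^k}(u^{k+1})-g_{w^k}(u^k)-\bar c\Delta_k^2+C\eta^k.\tag{21}$$

*Descent.* Call iteration $k$ *long* if $\|u_j-u^k\|\ge a/2$ for some finite $j\le N_k$, and *short* otherwise. We have $V_k=\varepsilon\Phi_I(u^k)+O(\varepsilon^2)$. For a long iteration, (13), (19) and (21) therefore give
$$V_{k+1}\le V_k-\kappa\varepsilon/2+C\psi_k.\tag{22}$$

For a short iteration, (17) gives $E_{w^k}(x_{N_k})\le E_{w^k}(\tilde x^k)-Q_k/4$. Shrinkage is 1-Lipschitz in its threshold, so $|r_w(x)-r_{w'}(x)|\le3\varepsilon\|w-w'\|$. Also $\|w_J^{k+1}-w_J^k\|\le C(\Delta_k+\eta^k)$. With (13), this yields
$$\bar r_{k+1}\le r_{w^k}(x_{N_k})+C\varepsilon\Delta_k+C\psi_k,\qquad r_{w^k}(x_{N_k})\le\bar r_k\le\sqrt{Q_k}.\tag{23}$$
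Combining these estimates with (13) and (21), we obtain, for small $\varepsilon$,
$$\begin{aligned}V_{k+1}-V_k&\le-\tfrac14Q_k-\bar c\varepsilon\Delta_k^2+C\varepsilon\Delta_k\sqrt{Q_k}+C\varepsilon^2\Delta_k^2+C\psi_k\\&\le-\tfrac18Q_k-\tfrac12\bar c\varepsilon\Delta_k^2+C\psi_k .\end{aligned}\tag{24}$$
This is the last restriction on $\varepsilon$. None of the restrictions depends on the run, so together they define $\delta_0$. From now on, constants may depend on the run and on $\varepsilon$.

*Identification.* The sequence $V_k$ is bounded. By (22) and (24), only finitely many iterations are long, and $Q_k,\Delta_k\to0$. By (14), $K_Iu^k\to0$, and hence $w_i^k\to\infty$ for $i\in I$.

The inner iterates are bounded by Lemma 3.3. Thus, for large $k$, every inner step has $\|y_i+K_iu\|\le\varepsilon w_i^k$ for $i\in I$, which means $p_I=0$. So $\pi_k=0$, and the actual inner iterates differ from the $x_j$ only by a constant vector $q$. As the iterations are short, we also have $\|p_i\|\ge a/2-O(\bar r_k)>0$ for $i\in J$ and large $k$.

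*Summability.* Put $B_k=(Q_k+\Delta_k^2+\eta^k)^{1/2}$. Since $\eta^{k+1}=\nu\eta^k$, (24) shows that $V_k+C_4\eta^k$ decreases to a limit $V^*$ if $C_4$ is large. Moreover, $Z_k=V_k+C_4\eta^k-V^*>0$ satisfies
$$B_k^2\le C(Z_k-Z_{k+1}),\qquad Z_{k+1}=H(\tilde x^{k+1})-V^*+O(B_k^2),\tag{25}$$
where the second relation uses (23).

Consider the last step of iteration $k$. If $N_k=\infty$, use instead the step from the fixed point $\tilde x^{k+1}$ to itself. This step has length at most $B_k$. By (7), (14) and smoothness of the $J_0$ terms, at $x=\tilde x^{k+1}$ we have
$$K_Iu=O(B_k),\qquad\varepsilon\nabla\Phi_I(u)+K_I^Ty_I+\zeta=O(B_k),\qquad\zeta\in N_U(u).\tag{26}$$
Hence $\operatorname{dist}(0,\partial(H+\iota_U)(\tilde x^{k+1}))\le CB_k$. In particular, the cluster points of $\{\tilde x^k\}$ form a compact set of critical points on which $H=V^*$.

We use the Łojasiewicz inequality of [2, Theorem 3.1]. If $\Psi$ is subanalytic and continuous on its closed domain, then near each critical point $\bar x$ there are $\vartheta\in[0,1)$ and $C$ with
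$$|\Psi(x)-\Psi(\bar x)|^\vartheta\le C\operatorname{dist}(0,\partial\Psi(x)).$$
This applies locally to $H+\iota_U$, because $H$ is analytic near the cluster points and $U$ is a polytope. By compactness, one exponent $\vartheta\in[\frac12,1)$ serves for all cluster points. With (25), we get $Z_{k+1}^\vartheta\le CB_k$.

The usual concavity argument [1] now gives $B_k^2\le CB_{k-1}(Z_k^{1-\vartheta}-Z_{k+1}^{1-\vartheta})$, and so
$$2B_k\le B_{k-1}+C\big(Z_k^{1-\vartheta}-Z_{k+1}^{1-\vartheta}\big).$$
Summation yields $\sum_kB_k<\infty$.

*Parts (a) and (b).* Since $\sum\Delta_k<\infty$, the sequence $t(u^k)$ converges to some $t^*$ with entries at least $a$. Hence $w_i^k\to w_i^*=\varphi_i'(t_i^*)$ for $i\in J$. By (14) and (16), every cluster point of $\{u^k\}$ lies in $P$ and minimizes $g_{w^*}$ there. All cluster points have $t=t^*$, so Lemma 3.6 shows that there is only one, say $u^*$.

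Clearly $I=\{i:D_iu^*=0\}$, so the identification step proves (b). Furthermore,
$$-\nabla\Phi_I(u^*)=-\nabla g_{w^*}(u^*)\in N_P(u^*)=N_U(u^*)+\operatorname{range}D_I^T ,$$
which proves (a).

*Part (c).* For large $k$, the inner steps of iteration $k$ have total length at most $\sqrt{N_kQ_k}\le\sqrt{N_k}\,B_k$. This is summable when $\{N_k\}$ is bounded.

*Part (d).* The hypothesis implies that $\Phi_I+C\|K_I\cdot\|^2$ is strongly convex near $u^*$ for some $C$. Thus, for some $c'>0$ and $u=u^{k+1}$,
$$\Phi_I(u^*)\ge\Phi_I(u)+\langle\nabla\Phi_I(u),u^*-u\rangle-C\|K_Iu\|^2+c'\|u-u^*\|^2 .$$
By (26),
$$\varepsilon\langle\nabla\Phi_I(u),u^*-u\rangle\ge\langle y_I,K_Iu\rangle-CB_k\|u-u^*\|.$$
Since $V^*=\varepsilon\Phi_I(u^*)$, these inequalities, Young's inequality and (25) give
$$Z_{k+1}+\tfrac12c'\varepsilon\|u^{k+1}-u^*\|^2\le CB_k^2\le C(Z_k-Z_{k+1}).$$
Hence $Z_k$ decays geometrically, and $\|u^{k+1}-u^*\|^2\le CZ_k$. ∎

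*Remark 4.1.* When $N_k=\infty$, Algorithm 1 uses the minimizer selected by PLADM. If all subproblems are solved exactly, part (a) also holds for an arbitrary selection of minimizers, which is the setting of [8, Theorem 2.1].

To see this, take $M'$ larger than the Hoffman constants. The terms of the subproblem outside $I$ are $L_j$-Lipschitz on $U$, so weights $w_i\ge M'L_j$ on $I$ force every minimizer into $P_I$. The enlargement procedure of Lemma 3.3, with $\operatorname{dist}(u,P_I)^2$ in place of $\Lambda_I$, then gives $u^k\in P$ and $t_i(u^k)\ge a$ on $J$ for large $k$. By (21) and optimality,
$$\Phi_I(u^{k+1})\le\Phi_I(u^k)-\bar c\Delta_k^2+C\eta^k,\qquad\operatorname{dist}(0,\partial(\Phi_I+\iota_P)(u^{k+1}))\le C(\Delta_k+\eta^k).$$
The summability argument applies to $\Phi_I+\iota_P$ with $Q_k=0$, and Lemma 3.6 finishes the proof as before.

## 5. A numerical example

We show that condition (4), which suffices for each convex subproblem, does not suffice for the nested method.

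**Proposition 5.1.** *There is a Poisson denoising problem satisfying (A1) and (A2), and a run of Algorithm 1 satisfying (4), for which $\{u^k\}$ diverges and has a nonstationary accumulation point.*

*Proof.* Take $n=2$, $m=1$, $A$ the identity, and
$$U=[1,10]^2,\quad b=(7,0),\quad D_1=(1,-1),\quad c_1=1,\quad\alpha_1=\tfrac12 .$$
Let $\delta=10^{-3}$ and $\beta_1=\rho=\delta/4$. The norm in (4) is then $3/4$. Start from $u^0=(10,1)$ with $\eta^0\le10^{-2}$. Take $N_k=\infty$ for even $k$ and $N_k=1$ for odd $k$.

For a weight $\omega\in(0,1)$, the unique primal-dual solution of (2) is
$$u=\big(7/(1+\omega),\,1\big),\qquad\lambda=\omega,\qquad\xi=(-\omega,1).$$
One step (3) from this point with a new weight $\omega'\in(0,1)$ gives $u_2^+=1$ and
$$u_1^+=\mathcal P_{[1,10]}\Big(u_1-\min\Big\{\frac{u_1-1}4,\ \frac{\omega'-\omega}\delta\Big\}\Big).$$
Using $\omega^k=\frac12(u_1^k-1+\eta^k)^{-1/2}$, we obtain successively:

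| $k$ | $u_1^k-1$ | $\omega^k$ |
|---|---|---|
| 0 | $9$ | $[0.1665,\ 1/6]$ |
| 1 | $[5,\ 5.001]$ | $[0.223,\ 0.224]$ |
| 2 | $[3.75,\ 3.751]$ | $[0.257,\ 0.259]$ |
| 3 | $[4.55,\ 4.57]$ | $[0.233,\ 0.235]$ |

Since $(\omega^2-\omega^3)/\delta>20$, we get $u^4=(10,1)$. The next exact solve does not depend on the multipliers, so the bounds repeat with period four. Thus $\{u^k\}$ diverges and accumulates at $(10,1)$. At this point $\partial\Phi/\partial u_1=1-\frac7{10}+\frac16>0$ while $u_1$ is at its upper bound, so (5) fails. ∎

## 6. Conclusion

Under (A1), (A2) and the step size condition (4), a sufficiently large penalty makes warm-started IRA with PLADM, initialized with zero multipliers, converge to a stationary point of the non-Lipschitz model under every inner stopping rule. For the Poisson model, this removes both the exact solves and the nonvanishing condition from [8, Theorem 2.1], and it gives convergence of the whole sequence. Proposition 5.1 shows that some lower bound on the penalty is necessary. Finding a threshold of practical size remains open.
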